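# Adaptive confidence bands for derivatives of individual curves in dependent functional data

Claude

*Autonomous unpublished manuscript*

**Abstract:** A simultaneous confidence band for the $\nu$-th derivative of a single noisy curve cannot adapt to unknown smoothness. We show that adaptation becomes possible when many curves are recorded and the probability of covering a whole curve is averaged over the sample. We also determine how many curves this takes. The curves are observed at $N$ equally spaced points, lie in a known Hölder ball of order $a\ge\nu+1$, and may be arbitrarily dependent. The errors are sub-Gaussian and independent across subjects and grid points, with known bounds on their size and on their correlation across visits. For every number of curves we find, up to constants, the smallest width that an honest band can have when the true smoothness is $b>a$. One band, with finite-sample coverage, attains this width for every $b$ up to the polynomial order used. For first derivatives with $a=3$ and $b=4$, adaptation is possible exactly when the effective number of curves is at least of order $N^{1/2}(\log N)^{-5/2}$. Exact knowledge of the mean and covariance functions cannot replace the additional curves.

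**Keywords and phrases:** adaptation, confidence band, derivative, honest inference, minimax rate, repeated functional data.

## 1. Introduction

Studies that record a curve at each of several visits raise two kinds of question about rates of change. One concerns the population: how fast does mortality rise with age on average? The other concerns its members: how fast did it rise in a given country in a given year? For the first question, [5] constructed simultaneous confidence bands (SCB) that allow for dependence between visits. Near-optimal rates for mean derivatives are given in [2], and [14] treats SCB for the mean under general sampling schemes.

This work addresses the second question. Its difficulty is the smoothing bias, which is as large as the stochastic error and depends on the unknown smoothness of the curve. Individual trajectories and their derivatives are usually predicted from estimated mean and covariance functions [17, 13, 8]. The bands attached to such predictions rest on Gaussian scores and a truncated expansion. Without such a model one meets the impossibility theorem of [15], see also [9]: a band that is honest over a Hölder ball must have the worst-case width even at very smooth functions. Known remedies discard part of the function class [10, 7], change the target [9], or give up coverage on part of the domain [4].

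We keep the whole class, the true derivative and the whole domain, and we average the coverage probability over the curves. For identically distributed subjects this is the usual coverage of a prediction band. The closest earlier idea is in [1], where estimated moments of the biases give intervals for scalar parameters with correct coverage on average. That work does not treat coverage of entire curves or rates of adaptation in the supremum norm.

Assume a known Hölder bound of order $a\ge\nu+1$ on the curves, and sub-Gaussian errors that are independent across subjects and grid points. We obtain three results.

1. We construct a band that is honest in finite samples, whatever the joint law of the curves.
2. Its width is optimal up to constants for every number of curves and every true smoothness $b>a$ up to the polynomial order used. This gives a necessary and sufficient sample size for adaptation, which is polynomial in $N$.
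3. A band that uses one curve together with the exact mean and covariance functions can only reach the rate of smoothness $\max(a,b-1/2)$. No fixed number of population moments gives full adaptation.

Several tools are borrowed. Sizing a confidence set by an estimate of its own bias follows [16] for $L_2$ and [6] for $L_p$. Unbiased estimation of even powers and lower bounds by moment matching come from [12, 3]. The underlying testing problem has a composite null of the kind studied in [11].

Section 2 gives the model and the procedure, and Section 3 the main results. Section 4 discusses implementation and limitations. The formal assumptions and all proofs are in the Appendix.

## 2. The model and estimates

### 2.1. Background on dependent functional data

As in [5], we observe
$$Y_{ijl}=X_{ij}(l/N)+\varepsilon_{ijl},\qquad 1\le i\le n,\quad 1\le j\le m,\quad 1\le l\le N, \tag{2.1}$$
where $i$ indexes subjects and $j$ visits. The error vectors $\varepsilon_{il}=(\varepsilon_{i1l},\dots,\varepsilon_{iml})^{\mathrm T}$ are independent. Their coordinates are sub-Gaussian with parameter $\sigma$, and their covariance matrices have eigenvalues at most $\lambda\sigma^2$, where $1\le\lambda\le\min(m,N)$. Their laws are otherwise unknown.

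The *effective number of curves* is
$$n_e=nm/\lambda .$$
Errors that are uncorrelated across visits allow $\lambda=1$, while $\lambda=m$ allows any correlation. Dependence among the curves themselves does not enter $n_e$.

Write $\|\cdot\|_\beta$ for the Hölder norm of order $\beta$. Let $\mathcal P_a$ be the set of all laws of this kind in which the curves are independent of the errors and $\|X_{ij}\|_a\le L$ for all $i,j$. Deterministic curves are included. Let $\mathcal P_{a,b}\subset\mathcal P_a$ be the laws that also satisfy $\|X_{ij}\|_b\le L'$.

A band $B$ assigns an interval $B_{ij}(s)$, computed from all the data, to each curve and each $s\in[0,1]$. It is *honest* if, for every $P\in\mathcal P_a$,
$$\frac1{nm}\sum_{i,j}P\left\{X_{ij}^{(\nu)}(s)\in B_{ij}(s)\text{ for all }s\in[0,1]\right\}\ge1-\alpha . \tag{2.2}$$
Its width is $|B|=(nm)^{-1}\sum_{i,j}\sup_s\operatorname{length}B_{ij}(s)$. We ask how small $E|B|$ can be on $\mathcal P_{a,b}$ when $B$ is honest.

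From now on $t=(i,j)$, $T=nm$ and $\ell=\log N$.

### 2.2. Estimation procedure

**Coefficients.** Fix a polynomial order $p$. A *level* is a number $d\in\{1,2,4,\dots\}$ with $d\le\sqrt N$. All sums over $d$ run over levels.

At level $d$, divide $[0,1]$ into $d$ equal cells, closed on the right. Let $\Pi_d$ be the $L_2$ projection onto piecewise polynomials of degree less than $p$, with $\Pi_{1/2}=0$. Let $\{e_v:v\in V_d\}$ be the $pd$ Legendre polynomials of the cells, scaled so that $d\int e_v^2=1$. Define
$$\theta_v(f)=d\int(f-\Pi_{d/2}f)\,e_v,\qquad\text{so that}\qquad \Pi_df-\Pi_{d/2}f=\sum_{v\in V_d}\theta_v(f)e_v .$$
The coefficient $\theta_{tv}=\theta_v(X_t)$ depends only on the values of $X_t$ on the *parent cell* of $v$. This is the cell of level $d/2$ containing the cell of $e_v$, or $[0,1]$ if $d=1$.

**Estimates from subgrids.** For $1\le h\le g\le2\ell$, take the points $l/N$ of the parent cell with $l\equiv h\pmod g$. At each $s$ in that cell, evaluate the polynomial of degree less than $p$ that interpolates the data of curve $t$ at the $p$ nearest such points. Applying $\theta_v$ to the resulting function gives an estimate $\hat\theta^{g,h}_{tv}$.

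Put $\hat\theta_{tv}=\hat\theta_{tv}^{1,1}$. With derivatives taken within cells, define
$$\hat X^{(\nu)}_{t,d'}=\sum_{d\le d'}\sum_{v\in V_d}\hat\theta_{tv}e_v^{(\nu)},\qquad \omega(d')=(d')^{\nu+1/2}(\ell/N)^{1/2}.$$
The quantity $\omega(d')$ is the order of the stochastic error of this estimator.

**Bounding the omitted levels.** For integers $1\le k\le\ell$, pool all curves in
$$S_{d,k}=\frac1T\sum_t\sum_{v\in V_d}\prod_{h=1}^{2k}\hat\theta_{tv}^{2k,h}.$$
The $2k$ factors use disjoint subgrids, so the error law does not affect the mean of $S_{d,k}$. Let $\bar\theta_d=\max_{t,\,v\in V_d}|\hat\theta_{tv}|+\{d\log(TN)/N\}^{1/2}$ and
$$u_{d,k}=(S_{d,k})_+^{1/(2k)}+\bar\theta_d\,n_e^{-1/(2k)}+\Big(\frac{kd}N\Big)^{1/2}\Big(\frac d{n_e}\Big)^{1/(4k)}+d^{1/2}\Big(\frac kN\Big)^a .$$
Then set
$$U_d=d^\nu\min\Big\{d^{-a},\ \min_{1\le k\le\ell}u_{d,k}\Big\},\qquad \hat w=\min_{d'}\Big\{\omega(d')+\sum_{d>d'}U_d\Big\}. \tag{2.3}$$

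**The band.** Given constants $C_1\ge1$ and $C_2$, let $\hat d$ be the largest level with $\omega(\hat d)\le C_1\hat w$. The proposed band is
$$\hat B_t(s)=\hat X^{(\nu)}_{t,\hat d}(s)\pm C_2\hat w . \tag{2.4}$$

## 3. Confidence bands

### 3.1. Coverage and optimal width

**THEOREM 1.** *Under Assumptions (A1)–(A3) in the Appendix, there are constants $C_1,C_2$, depending only on $(\alpha,\nu,p,a,L,\sigma)$, such that the band (2.4) is honest for all $n,m$ and all $N\ge3$ with $\sqrt N\ge2p\log N$.*

In particular, the band uses neither $b$ nor $L'$. To describe its width, define
$$r(\beta)=\Big(\frac{\log N}N\Big)^{\frac{\beta-\nu}{2\beta+1}},\qquad R(\beta,k)=\big(N^{2k}n_e\big)^{-\frac{\beta-\nu}{2k(2\beta+1)+1}},$$
$$q=\Big\lceil\frac1{2(b-a)}\Big\rceil,\qquad b_q=b-\frac1{2q}\ \ge a .$$
The optimal rate is
$$W=\begin{cases}\left\{\dfrac{\log\big(eN^{1/(2a+1)}/n_e\big)}{N}\right\}^{\frac{a-\nu}{2a+1}}, & n_e\le N^{1/(2a+1)},\\[3ex] \max\big\{R(a,q),\ R(b_q,q+1),\ r(b)\big\}, & n_e>N^{1/(2a+1)}.\end{cases} \tag{3.1}$$

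**THEOREM 2.** *Under Assumptions (A1)–(A3), there are positive constants $c,C,N_0$, not depending on $(n,m,\lambda,N)$, such that the following hold for $N\ge N_0$.*

*(i) The band (2.4) satisfies $\sup_{P\in\mathcal P_{a,b}}E|\hat B|\le CW$.*

*(ii) Every honest band satisfies $\sup_{P\in\mathcal P_{a,b}}E|B|\ge cW$. This remains true if both classes are restricted to i.i.d. subjects and one suitable, known Gaussian error law.*

The rate $r(b)$ cannot be improved even when $b$ is known. We call an honest band *adaptive* if its expected width is $O\{r(b)\}$ uniformly on $\mathcal P_{a,b}$.

**COROLLARY 1.** *Under Assumptions (A1)–(A3), as $N\to\infty$, an adaptive honest band exists if and only if $n_e/n^*$ stays bounded away from zero, where*
$$n^*=\max_{(\beta,k)\in\{(a,q),\,(b_q,q+1)\}}N^{-2k}\,r(b)^{-\frac{2k(2\beta+1)+1}{\beta-\nu}} .$$
*If $n_e\ge N^{(4\nu+3)/\{2(a-\nu)\}}$, the band (2.4) is adaptive for every $b\in(a,p]$.*

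For example, take $\nu=1$, $a=3$ and $b=p=4$, and let $\epsilon>0$ be fixed.

| Effective number of curves | Order of the optimal width |
|---|---|
| $n_e\le N^{1/7-\epsilon}$ | $(\log N/N)^{2/7}$, as for a single curve |
| $N^{1/7}\le n_e\le N^{1/2}(\log N)^{-5/2}$ | $(N^2n_e)^{-2/15}$ |
| $n_e\ge N^{1/2}(\log N)^{-5/2}$ | $(\log N/N)^{1/3}$, as if $b$ were known |

**REMARK 1.** Adaptation fails for one curve because a narrow bump can hide in the noise. To violate (2.2), a fixed share of the curves must carry such bumps, and pooling can then reveal them. The hardest case has a few bumps per curve at random positions. A smooth population can imitate the low-order moments of this one, which is why the integer $q$ appears in (3.1).

### 3.2. Confidence bands based on finitely many moments

The statistic (2.3) uses moments of order up to $2\log N$. The next result shows that a bounded order is not enough, even if the moments are known exactly.

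**THEOREM 3.** *Suppose Assumptions (A1)–(A3) hold with $n=m=1$, and fix an integer $k\ge1$. Allow the band to depend on the data and on the true moment functions $E\{X(s_1)\cdots X(s_j)\}$, $j\le2k$. For large $N$, the infimum of $\sup_{P\in\mathcal P_{a,b}}E|B|$ over such honest bands is of exact order*
$$r\big(\max\{a,\ b-1/(2k)\}\big).$$

The case $k=1$ is the ideal version of any method that uses the other subjects only to learn the mean and covariance functions. If such a method is honest, it loses $\min(1/2,\,b-a)$ orders of smoothness.

## 4. Implementation

### 4.1. Inputs and computation

The procedure needs the order $p$, the base smoothness $a$, and the upper bounds $L$, $\sigma$ and $\lambda$. No correlation structure is selected and no eigenfunction is estimated. Once the interpolation weights are tabulated, each $S_{d,k}$ costs $O(TN)$ operations. The total cost is $O(TN\log^2N)$.

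### 4.2. Interpreting the coverage

The band treats subjects symmetrically. If subjects are i.i.d., Theorem 1 therefore gives coverage $1-\alpha$ for each subject at a randomly chosen visit. For fixed $m$, replacing $\alpha$ by $\alpha/m$ covers all visits of a subject at once and changes only constants.

Some averaging is essential. If coverage were demanded for one specified deterministic curve, the other curves could be held at zero with independent errors. Theorem 2(ii) with $n_e=1$ would then rule out adaptation.

### 4.3. Unbounded curves and limitations

Suppose only that $\max_t\|X_t\|_a\le AL$ with probability $1-\alpha'$, for some $A\ge1$. Apply the procedure to $Y/A$ and multiply the band by $A$. Conditioning on the curves shows that the coverage is at least $1-\alpha-\alpha'$. For identically distributed Gaussian curves with finite Hölder norm, $A$ of order $\sqrt{\log(2T)}$ suffices.

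The constants $C_1,C_2$ obtained from the proofs are conservative, and no numerical study is reported. The range $\nu<a<\nu+1$, where discretization can affect the rate, is not treated.

## Appendix

We write $x\lesssim y$ for $x\le Cy$, where $C$ does not depend on $n,m,\lambda,N$ or $d$. In Sections A.2–A.4 the constants do not depend on $k$ either. Those used for Theorem 1 are also free of $b$ and $L'$.

### A.1. Technical assumptions

For $\beta>0$, let $j_\beta$ be the largest integer strictly below $\beta$, and put
$$\|f\|_\beta=\max_{j\le j_\beta}\|f^{(j)}\|_\infty+\sup_{s\ne s'}\frac{|f^{(j_\beta)}(s)-f^{(j_\beta)}(s')|}{|s-s'|^{\beta-j_\beta}} .$$

**(A1)** The integers $\nu\ge0$ and $p$, and the numbers $a,b$, satisfy $\nu+1\le a<b\le p$. These, together with $\alpha\in(0,1/2)$ and $L,L',\sigma>0$, are fixed.

**(A2)** The array of curves is independent of the errors, and $\|X_{ij}\|_a\le L$ almost surely.

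**(A3)** The vectors $\varepsilon_{il}$ are independent and centered. They satisfy $E\exp(x\varepsilon_{ijl})\le\exp(x^2\sigma^2/2)$ for all real $x$, and $\|\operatorname{Cov}(\varepsilon_{il})\|_{\rm op}\le\lambda\sigma^2$ with $1\le\lambda\le\min(m,N)$.

By (A2) we may condition on the curves. They are treated as deterministic in Sections A.2–A.4.

### A.2. Error decomposition

**LEMMA 1.** *Let $v\in V_d$.*

*(i) For $\beta\in\{a,b\}$, $|\theta_v(f)|\lesssim\|f\|_\beta d^{-\beta}$.*

*(ii) The estimate $\hat\theta_{tv}^{g,h}$ is linear in the observations on its subgrid in the parent cell. Its squared weights sum to at most $Cgd/N$, and its bias is at most $C(g/N)^a$ in absolute value.*

*(iii) For each $t$ and $\delta>0$, with probability at least $1-\delta$, all levels $d'$ satisfy*
$$\big\|\hat X^{(\nu)}_{t,d'}-X_t^{(\nu)}\big\|_\infty\le C_\delta\Big\{\omega(d')+\sum_{d>d'}d^\nu\max_{v\in V_d}|\theta_{tv}|\Big\}. \tag{A.1}$$

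PROOF: We have $\theta_v(f)=d\int f\,(e_v-\Pi_{d/2}e_v)$. The function in parentheses is bounded by a constant and supported on the parent cell. For $d\ge2$ it is orthogonal to polynomials of degree less than $p$. Taylor's formula gives (i), the case $d=1$ being immediate.

Since $N/(gd)\ge p$, the parent cell contains at least $p$ subgrid points, and it contains $O\{N/(gd)\}$ of them. The $p$ points nearest to $s$ are equally spaced and lie within $pg/N$ of $s$. Hence the Lagrange weights are bounded, and the interpolation error for $X_t$ is $O\{(g/N)^a\}$. Each observation affects the interpolant on a set of length $O(g/N)$, so its weight in $\hat\theta_{tv}^{g,h}$ is $O(gd/N)$. This proves (ii).

For (iii), let $D>\sqrt N/2$ be the largest level. Taylor's formula gives
$$\|(\Pi_DX_t-X_t)^{(\nu)}\|_\infty\lesssim D^{\nu-a}\lesssim N^{-1/2}\le\omega(1).$$
Also $\|\sum_{v\in V_d}x_ve_v^{(\nu)}\|_\infty\lesssim d^\nu\max_v|x_v|$. By (ii) and a sub-Gaussian union bound over at most $2pN$ coefficients, with probability at least $1-\delta$ we have $|\hat\theta_{tv}-\theta_{tv}|\le C_\delta(d\ell/N)^{1/2}$ at all levels. Summing the geometric series over $d\le d'$ gives (A.1). ∎

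The average contribution of level $d$ to the bias is
$$\Delta_d=\frac{d^\nu}T\sum_t\max_{v\in V_d}|\theta_{tv}| .$$
Define also
$$A_k(d)=d^{\nu-b+1/(2k)},\qquad F_k(d)=d^{\nu+1/2}(k/N)^{1/2}(d/n_e)^{1/(4k)} .$$

**LEMMA 2.** *(i) For each $\delta\in(0,1)$ there is $K_\delta$ such that $P(\Delta_d>K_\delta U_d)\le2\delta$ at every level.*

*(ii) Fix $c_0>0$. If $\max_t\|X_t\|_b\le L'$, then for $d\ge N^{c_0}$ and $1\le k\le\ell$,*
$$EU_d\lesssim A_k(d)+F_k(d)+N^{-3/4}\ell^a .$$

PROOF: Fix $d$ and $k$. Put $S=S_{d,k}$, $M=T^{-1}\sum_{t,v}\theta_{tv}^{2k}$ and $\theta_*=\max_{t,v}|\theta_{tv}|$, where $v$ runs over $V_d$. By Lemma 1(ii), each factor in $S$ has bias at most $\varrho=C(k/N)^a$ and variance at most $\varsigma^2=Ckd/N$.

*The mean.* If $|\theta_{tv}|\ge2\varrho$, the means of the $2k$ factors have a common sign, and their product is at least $(\theta_{tv}/2)^{2k}$. Otherwise the product is at least $-(3\varrho)^{2k}$, while $(\theta_{tv}/2)^{2k}\le\varrho^{2k}$. Since the factors are independent,
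$$ES\ge4^{-k}M-pd(4\varrho)^{2k},\qquad |ES|\le pd(\theta_*+\varrho)^{2k}. \tag{A.2}$$

*The variance.* Fix a subject $i$ and an index $v$. Let $\xi^h\in\mathbb R^m$ collect the centered $h$-th factors over the visits. These vectors are independent. Each has a covariance matrix with diagonal at most $\varsigma^2$ and norm at most $\lambda\varsigma^2$.

Expand each product into terms indexed by the set $J\subset\{1,\dots,2k\}$ of factors that contribute their centered part. Terms with different $J$ are uncorrelated. For nonempty $J$, the covariance matrix of $(\prod_{h\in J}\xi^h_j)_{j\le m}$ is the entrywise product of the matrices $\operatorname{Cov}(\xi^h)$, $h\in J$.

For positive semidefinite $G$ and $H$, the Schur product theorem applied to $\|G\|_{\rm op}I-G$ and $H$ gives $\|G\circ H\|_{\rm op}\le\|G\|_{\rm op}\max_jH_{jj}$. So that covariance matrix has norm at most $\lambda\varsigma^{2|J|}$, and
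$$\operatorname{Var}\Big(\sum_j\prod_h\hat\theta^{2k,h}_{ijv}\Big)\le\lambda\sum_j\sum_{J\neq\emptyset}\varsigma^{2|J|}(|\theta_{ijv}|+\varrho)^{4k-2|J|}\le\lambda\sum_j(|\theta_{ijv}|+\varrho+\varsigma)^{4k}.$$
The set $V_d$ splits into at most $2p$ groups, within each of which the parent cells are disjoint. Within a group, different pairs $(i,v)$ give independent terms. Therefore
$$\operatorname{Var}S\le\frac{2p\,16^k}{n_e}\Big\{\theta_*^{2k}M+pd(\varrho+\varsigma)^{4k}\Big\}. \tag{A.3}$$

*Proof of (i).* By Chebyshev's inequality, with probability at least $1-\delta$ we have $|S-ES|\le(2^k\operatorname{Var}S/\delta)^{1/2}$ for all $k$ at once. By (A.3) and the inequality $xy\le(x^2+y^2)/2$, this deviation is at most
$$\tfrac12\,4^{-k}M+C^k\Big\{\theta_*^{2k}/n_e+(d/n_e)^{1/2}(\varrho+\varsigma)^{2k}\Big\},$$
where $C$ may depend on $\delta$. Combine this with (A.2) and take $2k$-th roots:
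$$M^{1/(2k)}\lesssim S_+^{1/(2k)}+\theta_*n_e^{-1/(2k)}+\varsigma(d/n_e)^{1/(4k)}+d^{1/2}\varrho .$$
A sub-Gaussian union bound gives $\theta_*\lesssim\bar\theta_d+N^{-a}$ with probability at least $1-\delta$. On both events, $M^{1/(2k)}\lesssim u_{d,k}$ for every $k$. Finally, $\Delta_d\le d^\nu M^{1/(2k)}$ by Jensen's inequality, and $\Delta_d\lesssim d^{\nu-a}$ by Lemma 1(i).

*Proof of (ii).* Now $\theta_*\lesssim d^{-b}$ and $M\le pd\theta_*^{2k}$. Use $ES_+\le|ES|+(\operatorname{Var}S)^{1/2}$, the bounds (A.2) and (A.3), and Jensen's inequality. This gives
$$d^\nu E\big(S_+^{1/(2k)}\big)\lesssim A_k(d)+F_k(d)+d^{\nu+1/2}\varrho .$$
Since $d\le\sqrt N$ and $a\ge\nu+1$, the last term is $O(N^{-3/4}\ell^a)$.

It remains to treat $\bar\theta_d$. We have $E\bar\theta_d\lesssim d^{-b}+N^{-a}+\{d\log(TN)/N\}^{1/2}$. The first two terms are absorbed by those already present. Because $\lambda\le N$ and $d\ge N^{c_0}$, we have $\log(TN)\lesssim\log(dn_e)$. As $\sqrt x\,e^{-x/4}$ is bounded,
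$$\{\log(dn_e)\}^{1/2}n_e^{-1/(2k)}=(d/n_e)^{1/(4k)}\{\log(dn_e)\}^{1/2}(dn_e)^{-1/(4k)}\lesssim k^{1/2}(d/n_e)^{1/(4k)} .$$
So the third term contributes $O\{F_k(d)\}$. ∎

### A.3. Proof of Theorem 1

Take $\delta=\alpha/6$. Let $d^*$ be the smallest level with $\sum_{d>d^*}\Delta_d\le\omega(d^*)$. It exists and is deterministic. With $C_1=\max(1,2^{\nu+3/2}K_\delta)$, we claim that
$$P\{\omega(d^*)\le C_1\hat w\}\ge1-4\delta . \tag{A.4}$$

This is trivial if $d^*=1$. Otherwise minimality gives
$$\Sigma:=\sum_{d\ge d^*}\Delta_d>\omega(d^*/2)=2^{-\nu-1/2}\omega(d^*).$$
By Lemma 2(i), the variable $\sum_{d\ge d^*}\Delta_dI(\Delta_d>K_\delta U_d)$ has mean at most $2\delta\Sigma$. It is therefore at most $\Sigma/2$ with probability at least $1-4\delta$. On that event,
$$\sum_{d\ge d^*}U_d\ge\frac{\Sigma}{2K_\delta}\ge\frac{\omega(d^*)}{C_1}.$$
In the minimum (2.3), a candidate $d'<d^*$ includes this sum, and a candidate $d'\ge d^*$ includes $\omega(d')\ge\omega(d^*)$. This proves (A.4). No union bound over levels was needed, which avoids a logarithmic loss.

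By Markov's inequality, all but a fraction $\delta$ of the indices $t$ satisfy
$$\sum_{d>d^*}d^\nu\max_{v\in V_d}|\theta_{tv}|\le\omega(d^*)/\delta .$$
Fix such a $t$. On the event in (A.4) we have $\hat d\ge d^*$. Hence (A.1) gives, with probability at least $1-5\delta$,
$$\big\|\hat X^{(\nu)}_{t,\hat d}-X_t^{(\nu)}\big\|_\infty\le C_\delta(1+1/\delta)C_1\hat w=:C_2\hat w .$$
The average noncoverage is at most $6\delta=\alpha$. ∎

### A.4. Proof of Theorem 2(i)

For any fixed level $d'$, we have $E\hat w\le\omega(d')+\sum_{d>d'}EU_d$. In both cases below, $d'$ exceeds a fixed positive power of $N$, so Lemma 2(ii) applies. Its remainder terms sum to $O(N^{-1/2})=O(W)$. For each $d>d'$ we may therefore use either $d^{\nu-a}$ or $A_k(d)+F_k(d)$, with any $k\le\ell$.

For fixed $k$, $A_k$ decreases geometrically along the levels and $F_k$ increases geometrically. Write $\bar\nu=\nu+1/2$.

**Case 1: $n_e\le N^{1/(2a+1)}$.** Put $\Lambda=\log(eN^{1/(2a+1)}/n_e)$ and $d_1=(N/\Lambda)^{1/(2a+1)}$. Then
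$$W=d_1^{\nu-a}=d_1^{\bar\nu}(\Lambda/N)^{1/2}.$$
Let $d'$ be the largest level not exceeding $d_1/\ell$, so that $\omega(d')\le W$. The levels $d>d_1$ contribute $\sum d^{\nu-a}\lesssim W$.

For $d'<d\le d_1$ take $k=q+\lceil\Lambda\rceil$, which is at most $\ell$ for large $N$. Since $b-1/(2k)\ge b-1/(2q+2)>a$, the terms $A_k(d)$ sum to $o(W)$. Since $d/n_e\le e^\Lambda$, we have $F_k(d)\lesssim d^{\bar\nu}(\Lambda/N)^{1/2}$, and these terms sum to $O(W)$.

**Case 2: $n_e>N^{1/(2a+1)}$.** Let
$$d_{\beta,k}=(N^{2k}n_e)^{1/\{2k(2\beta+1)+1\}}.$$
Direct substitution shows that, at $d=d_{\beta,k}$,
$$Nd^{-2\beta-1}=(d/n_e)^{1/(2k)},\qquad k^{-1/2}F_k(d)=d^{\nu-\beta}=R(\beta,k). \tag{A.5}$$
Define $x<y\le y'$ by $x^{\nu-b}=y^{\nu-b_q}=(y')^{\nu-a}=W$. By (3.1), $x\le(N/\ell)^{1/(2b+1)}$, $y\le d_{b_q,q+1}$ and $y'\le d_{a,q}$. Hence
$$\omega(x)\le W,\qquad F_{q+1}(y)\le\sqrt{q+1}\,W,\qquad F_q(y')\le\sqrt q\,W. \tag{A.6}$$

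Let $d'$ be the largest level not exceeding $x$. The levels $d>y'$ contribute $\sum d^{\nu-a}\lesssim W$. For $y<d\le y'$ take $k=q$. Since $A_q(y)=W$, these levels also contribute $O(W)$, by (A.6).

There remain the levels $x<d\le y$, where $k$ must vary. Put
$$z=\log(d/x),\qquad z_y=\log(y/x),\qquad \kappa=\frac{\log d}{2(b-\nu)z}.$$
The definitions of $x$ and $y$ give $qz_y=\log y/\{2(b-\nu)\}$. Thus $\kappa z\le qz_y$. Also $\kappa$ is decreasing in $d$ and equals $q$ at $d=y$, so $\kappa\ge q$. Substitution gives
$$A_k(d)=W\exp\{-(b-\nu)z(1-\kappa/k)\}. \tag{A.7}$$

For $q+1\le k\le\ell$, put $\vartheta=(q+1)/k$. The first two inequalities in (A.6) give
$$N^{-1/2}\le Wx^{-\bar\nu}\ell^{-1/2},\qquad (d/n_e)^{1/(4k)}\le\big(WN^{1/2}y^{-\bar\nu}\big)^\vartheta .$$
Insert the second bound in $F_k(d)$, and apply the first to the remaining factor $N^{-(1-\vartheta)/2}$. This yields
$$F_k(d)\le W(k\ell^{\vartheta-1})^{1/2}\exp\{\bar\nu(z-\vartheta z_y)\}.$$
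Here $k\ell^{\vartheta-1}\le k^\vartheta\le e^{q+1}$. Using $z_y\ge\kappa z/q$, we obtain
$$F_k(d)\lesssim W\exp\Big[-\bar\nu z\Big\{\frac{(1+1/q)\kappa}{k}-1\Big\}\Big]. \tag{A.8}$$

On the levels with $q\le\kappa\le q+1$, take $k=q+1$. Both (A.7) and (A.8) are $O(W)$. As $k$ is fixed, their sums are geometric and also $O(W)$.

On the levels with $\kappa>q+1$, put $\epsilon=1/\{2q(q+1)\}$. The interval $[(1+\epsilon)\kappa,\ (1+1/q-\epsilon)\kappa]$ has length $\kappa/(q+1)>1$, so it contains an integer $k'$. Take $k=\min(k',\lfloor\ell\rfloor)$.

Then (A.8) is $O(We^{-cz})$ for a fixed $c>0$. The same holds for (A.7) if $k=k'$. If $k=\lfloor\ell\rfloor$, then $d^{1/(2k)}\le e$, so $A_k(d)\le eWe^{-(b-\nu)z}$. The values of $z$ are positive and spaced by $\log2$, so these levels contribute $O(W)$. ∎

### A.5. Proof of Theorem 2(ii)

Divide each subject's visits into groups of size $\lfloor\lambda\rfloor$, the last possibly smaller. Visits in one group share the same curve and the same $N(0,\sigma^2)$ errors. Different groups are independent and identically distributed. Then (A3) holds, subjects are i.i.d., and there are at most $4n_e$ groups in total.

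Fix an infinitely differentiable $\phi$, with compact support in $(0,1)$ and $\phi^{(\nu)}(1/2)=1$. For an integer $d\le N$, let each group's curve be
$$X(s)=\sum_{v=0}^{d-1}\zeta_v\,\phi(ds-v),$$
with i.i.d. coefficients $\zeta_v$. Then $\|X\|_\beta\lesssim d^\beta\max_v|\zeta_v|$, and $X^{(\nu)}$ equals $d^\nu\zeta_v$ at the midpoint of cell $v$.

The bumps have disjoint supports. By sufficiency, the data of a group reduce to conditionally independent variables
$$Z_v\sim N(\rho_v\zeta_v,1),\qquad \rho_v^2=\sigma^{-2}\sum_l\phi^2(dl/N-v)\lesssim N/d .$$

**LEMMA 3.** *Fix $\beta\in[a,b)$ and an integer $k\ge1$ with $2(k-1)(b-\beta)\le1$. Let $\eta>0$ be sufficiently small. For every sufficiently large $d\le N$ with $d^{2b+1}\ge N$, there are laws $P_0\in\mathcal P_{a,b}$ and $P_1\in\mathcal P_a$ of the above form with the following properties.*

*(i) The curves have the same moment functions of order less than $2k$ under both laws.*

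*(ii) With $C$ not depending on $\eta$, the total variation distance between the two laws of the data satisfies*
$$\mathrm{TV}^2\le C\,\frac{n_e}d\sum_{j\ge k}\frac{(C\eta^2Nd^{-2\beta-1})^{2j}}{(2j)!}. \tag{A.9}$$

*(iii) If $\mathrm{TV}\le(1-2\alpha)/3$, any band satisfying (2.2) under both laws has $E_0|B|\ge(1-2\alpha)\eta d^{\nu-\beta}/6$.*

PROOF: Let $\tau=c_1d^{-b}$, with $c_1$ a small fixed constant, and let $u=\eta d^{-\beta}$. For large $d$ we have $u\ge4\tau$. Define $K$ by $e^{-K}=(1-2\alpha)/3$.

Let $Q_0,\dots,Q_{k-1}$ be the Lagrange polynomials of the nodes $y_h=\tau^2h/k$, $0\le h<k$. Let $\pi_0$ be uniform on these nodes, and put
$$\pi_1=\pi_0+\frac Kd\Big\{\delta_{u^2}-\sum_hQ_h(u^2)\,\delta_{y_h}\Big\},$$
where $\delta_y$ is a point mass. Its total mass is one, because $\sum_hQ_h=1$. Moreover,
$$|Q_h(u^2)|\le(ku^2/\tau^2)^{k-1}\le(k\eta^2/c_1^2)^{k-1}d .$$
So $\pi_1$ is nonnegative if $k\ge2$ and $\eta$ is small. For $k=1$ it is nonnegative once $d\ge K$.

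Under $P_0$ and $P_1$, give $\zeta_v^2$ the law $\pi_0$ and $\pi_1$ respectively, and give $\zeta_v$ an independent fair sign. For small $c_1$ and $\eta$, the two laws belong to the stated classes.

Odd moments of $\zeta_v$ vanish. The moments of order $2j$ agree for $j<k$, since interpolation is exact for polynomials of degree less than $k$. The coefficients are independent, so (i) follows.

For $j\ge k$, the moments of order $2j$ differ by
$$|\gamma_j|\le\frac Kd\big\{u^{2j}+k^k(u/\tau)^{2k-2}\tau^{2j}\big\}\le\frac Kd(1+k^k)u^{2j}.$$
Let $f_0,f_1$ be the two densities of $Z_v$, and let $\varphi$ be the standard normal density. As $d^{2b+1}\ge N$ and $c_1$ is small, $\rho_v\tau\le1$. By symmetry of $\zeta_v$, it follows that $f_0\ge e^{-1/2}\varphi$. Expanding $(f_1-f_0)/\varphi$ in Hermite polynomials gives
$$\int\frac{(f_1-f_0)^2}{f_0}\le e^{1/2}\sum_{j\ge k}\frac{\rho_v^{4j}\gamma_j^2}{(2j)!}.$$
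The left side bounds the Kullback–Leibler divergence. Adding over at most $4n_ed$ independent coordinates and using Pinsker's inequality gives (A.9).

For (iii), let $H=ud^\nu$. Let $G_t$ be the event that $B_t(s)\subset(-H,H)$ at all $d$ midpoints. Under $P_0$ the derivative at these points is at most $H/4$ in absolute value. Thus $G_t$ occurs whenever $B_t$ covers and has maximal length below $H/2$. By Markov's inequality,
$$T^{-1}\sum_tP_0(G_t)\ge1-\alpha-2E_0|B|/H .$$
Under $P_1$, a curve has a coefficient equal to $\pm u$ with probability at least $1-e^{-K}$. In that case $G_t$ implies noncoverage, so
$$T^{-1}\sum_tP_1(G_t)\le\alpha+e^{-K}.$$
The two averages differ by at most $\mathrm{TV}$, which proves (iii). ∎

We now obtain each term of (3.1).

**The term $r(b)$.** Take $d=\lceil(N/\ell)^{1/(2b+1)}\rceil$ and $\zeta_v=\pm\eta d^{-b}$ with fair signs. For small $\eta$ this law lies in $\mathcal P_{a,b}$. A band that covers a curve and has maximal length below $2\eta d^{\nu-b}$ reveals all $d$ signs of that curve.

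Other groups carry no information about these signs. The probability of guessing all of them is therefore at most $\Phi(C\eta\sqrt\ell)^d$, where $\Phi$ is the standard normal distribution function. This tends to zero for small $\eta$. Hence $E|B|\gtrsim r(b)$. This argument uses coverage on $\mathcal P_{a,b}$ only.

**The case $n_e\le N^{1/(2a+1)}$.** Apply Lemma 3 with $(\beta,k)=(a,1)$ and $d=\lceil d_1\rceil$, where $d_1$ and $\Lambda$ are as in Section A.4. Then $Nd^{-2a-1}\le\Lambda$ and $n_e/d\le\Lambda e^{1-\Lambda}$. So (A.9) is at most
$$C\eta^4\Lambda^3\exp\{(C\eta^2-1)\Lambda\}.$$
For small $\eta$ this is small uniformly in $\Lambda\ge1$. Lemma 3(iii) gives $E_0|B|\gtrsim W$.

**The case $n_e>N^{1/(2a+1)}$.** Both pairs $(\beta,k)=(a,q)$ and $(b_q,q+1)$ satisfy the hypothesis of Lemma 3. A pair needs attention only if $R(\beta,k)\ge r(b)$, and then $d_{\beta,k}\le\sqrt N$.

Since $N\le n_e^{2\beta+1}$, we have $d_{\beta,k}\le n_e$. Take $d=\lceil d_{\beta,k}\rceil$. By (A.5),
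$$Nd^{-2\beta-1}\le(d_{\beta,k}/n_e)^{1/(2k)}\le1 .$$
The series in (A.9) is then bounded by a constant times its first term, so $\mathrm{TV}^2\lesssim\eta^{4k}$. For small $\eta$, Lemma 3(iii) gives $E_0|B|\gtrsim R(\beta,k)$. ∎

### A.6. Proofs of Corollary 1 and Theorem 3

PROOF OF COROLLARY 1: By Theorem 2, adaptation is possible exactly when $W\lesssim r(b)$. This fails in the first case of (3.1). In the second case it amounts to $R(\beta,k)\lesssim r(b)$ for both pairs, that is, to $n_e\gtrsim n^*$.

At $n_e=N^{1/(2a+1)}$ we have $R(a,q)=N^{-(a-\nu)/(2a+1)}\gg r(b)$. Hence $n^*\gg N^{1/(2a+1)}$, and $n_e\gtrsim n^*$ forces the second case.

Each term of $n^*$ is a negative power of $\log N$ times $N$ raised to the power
$$\frac{2k(b-\beta)(2\nu+1)+b-\nu}{(2b+1)(\beta-\nu)} .$$
For both pairs, $2k(b-\beta)\le\max\{2,\,1+2(b-a)\}\le2b+1$. This power is therefore at most $(4\nu+3)/\{2(a-\nu)\}$. ∎

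PROOF OF THEOREM 3: Put $\beta=\max\{a,\,b-1/(2k)\}$.

For the lower bound, apply Lemma 3 with $k+1$ in place of $k$, and with $d=\lceil(N/\ell)^{1/(2\beta+1)}\rceil$. The two laws supply the same moment functions, so the band is the same function of the data under both. By (A.9), $\mathrm{TV}^2\lesssim d^{-1}N^{C\eta^2}$, which tends to zero for small $\eta$. Hence $E_0|B|\gtrsim r(\beta)$.

For the upper bound, the known moment functions determine
$$U_d^\circ=d^\nu\min\Big[d^{-a},\ \Big\{\sum_{v\in V_d}E\theta_v(X)^{2k}\Big\}^{1/(2k)}\Big].$$
Define $w^\circ$ as in (2.3) with $U_d^\circ$ in place of $U_d$, and let $d^\circ$ be a minimizing level. Both are deterministic.

By Jensen's inequality and Lemma 1(i), $d^\nu E\max_{v\in V_d}|\theta_v(X)|\lesssim U_d^\circ$. Markov's inequality and (A.1) then show that $\hat X^{(\nu)}_{d^\circ}\pm Cw^\circ$ is honest for a suitable $C$. On $\mathcal P_{a,b}$, Lemma 1(i) gives $U_d^\circ\lesssim d^{\nu-\beta}$. Choosing $d'$ of order $(N/\ell)^{1/(2\beta+1)}$ in the minimum yields $w^\circ\lesssim r(\beta)$. ∎
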